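\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bphi}{\boldsymbol{\varphi}}

\begin{document}

\title{Rotary Coverage Control of Multi-Agent Systems: A Short Proof of the Tracking Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In rotary coverage control, each agent pursues the optimal position of a subregion that is itself in motion. Zhai and Li showed that the tracking error vanishes, by proving consensus of the partition and then differentiating the optimal position. This paper gives a short proof that needs neither step. The partition dissipates a finite amount of energy, so it hardly moves during a late time window. The same then holds for the target, and the agent's position is an average of past targets. As in the original proof, the partition trajectory is assumed to exist for all time with bounded reference points, and the target may not jump. Invertibility of the Hessian is relaxed to the condition that the limit points of the target be isolated stationary points of a continuously differentiable cost. Two examples show that neither condition on the target can be omitted.
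\end{abstract}

\section{Introduction}
Coverage control asks a team of mobile agents to share a region and to take up positions from which its events can be served cheaply. The classical solution assigns each agent a Voronoi cell and steers it to the centroid~\cite{cortes}. When equal workloads are also required, the cells can be replaced by sectors whose boundaries rotate about a common point~\cite{zf,zfz}. Zhai and Li~\cite{zl} dispensed with the common point by giving each agent a moving reference point of its own. Their main theorem~\cite[Theorem~1]{zl} states that a proportional controller makes each agent track the optimal position in its sector.

The proof in~\cite{zl} has four stages. The equilibria of the partition dynamics are classified, and LaSalle's principle gives convergence to them. The velocity of the target is then computed from an inverse Hessian and three boundary integrals. Finally, L'H\^opital's rule is applied to the tracking error. Differentiation of the target is also central to the earlier analysis in~\cite{zf}, and to the later one for annular regions in~\cite{zhai}, where it is combined with Barbalat's lemma. General tracking bounds for time-varying optimization are likewise expressed through the speed of the optimizer or of its parameter~\cite{subotic,davydov}.

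This paper observes that the velocity of the target is not needed. It suffices that its displacement over a window of fixed length tends to zero, and this follows from the intermediate value theorem. The contributions are the following: 1) The tracking theorem is proved without classifying equilibria, without an invariance principle and without implicit differentiation, for a bounded partition trajectory and continuous targets whose limit points are isolated stationary points. 2) If the reference points stay inside the region and away from its boundary, a separate short argument gives exponential convergence of the partition. 3) Examples show that the theorem fails for targets that jump, and that full rank of the Hessian at every finite time is not sufficient.

The ingredients have known sources. The energy function and its dissipation identity are from~\cite{zl} and are rederived below. Vanishing displacement over fixed windows is a form of the slow oscillation used in Tauberian theory~\cite{hardy}. The use of isolated stationary points is modelled on Ostrowski's argument that a bounded sequence with vanishing steps has a connected limit set~\cite{ostrowski}.

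Section~\ref{sec:pro} recalls the model and states the assumptions. Section~\ref{sec:main} contains the proof and two corollaries. The examples are in Section~\ref{sec:ex}, and Section~\ref{sec:con} concludes.

\section{Problem Formulation}\label{sec:pro}
Let $\Omega\subset\mathbb{R}^2$ be a compact region, not necessarily convex, with a measurable density $0<\underline{\rho}\le\rho\le\bar{\rho}$. The agents are indexed cyclically by $\mathbb{I}_N=\{1,\dots,N\}$, $N\ge2$. Agent $i$ has a position $\bp_i$, a reference point $\br_i$ and a phase angle $\varphi_i$. Write $\bz=(\bphi,\br)$ for the state of the partition and $\mathbf{d}(\theta)=(\cos\theta,\sin\theta)^T$. The subregion and the workload of agent $i$ are
\begin{align*}
\Omega_i(\bz)&=\Omega\cap\{\br_i+\ell\,\mathbf{d}(\theta)\mid \ell\ge0,\ \varphi_i\le\theta\le\varphi_{i+1}\},\\
m_i(\bz)&=\int_{\Omega_i(\bz)}\rho(\bq)\,d\bq .
\end{align*}
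The two rays bounding the sector are its pointers. Angles are followed continuously as real numbers, with $0\le\varphi_{i+1}-\varphi_i\le2\pi$. The difference $\varphi_{N+1}-\varphi_1$ is a fixed positive multiple of $2\pi$, and equals $2\pi$ for pointers labelled in cyclic order. States that differ by a full turn of all pointers are identified, so the angles range over a compact set.

Put $\Delta m_i=2m_i-m_{i-1}-m_{i+1}$ and define $\Delta\br_i$ in the same way. The partition dynamics of~\cite{zl} is
\begin{align}
\dot{\varphi}_i&=-\kappa_\varphi\Big(\Delta m_i\frac{\partial m_i}{\partial\varphi_i}+\Delta m_{i-1}\frac{\partial m_{i-1}}{\partial\varphi_i}\Big),\label{eq:phi}\\
\dot{\br}_i&=-\kappa_r\big(\Delta m_i\,\nabla_{\br_i}m_i+\Delta\br_i\big),\label{eq:r}
\end{align}
with $\kappa_\varphi,\kappa_r>0$, and the agents obey
\begin{equation}\label{eq:agent}
\dot{\bp}_i=\mathbf{u}_i .
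\end{equation}

The service cost $f(\bp,\bq)$ is integrable in $\bq$ and continuously differentiable in $\bp$, with $\nabla_{\bp}f$ bounded on bounded sets. The local cost $J_i(\bp,\bz)=\int_{\Omega_i(\bz)}f(\bp,\bq)\rho(\bq)\,d\bq$ then has the gradient
\[
\bG_i(\bp,\bz)=\int_{\Omega_i(\bz)}\nabla_{\bp}f(\bp,\bq)\,\rho(\bq)\,d\bq
\]
with respect to $\bp$. Its Hessian, where it exists, is denoted by $\bH_i$. In~\cite{zl}, the target $\bp_i^*$ is the stationary point of least cost in $\Omega_i$. Here a \emph{target} is any bounded function $\bp_i^*(t)$ with
\begin{equation}\label{eq:stat}
\bG_i(\bp_i^*(t),\bz(t))=\mathbf{0},\qquad t\ge0,
\end{equation}
which includes that choice.

\begin{assumption}\label{a:sol}
The state $\bz(t)$ is a $C^1$ solution of \eqref{eq:phi} and \eqref{eq:r} on $[0,\infty)$, the workloads are differentiable at each $\bz(t)$, and the reference points are bounded.
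\end{assumption}

\begin{assumption}\label{a:cont}
Each target $\bp_i^*(t)$ is continuous in $t$.
\end{assumption}

\begin{assumption}\label{a:iso}
For each $i$ and each limit point $(\bar{\bp},\bar{\bz})$ of $(\bp_i^*(t),\bz(t))$ as $t\to\infty$, the point $\bar{\bp}$ is an isolated zero of $\bG_i(\cdot,\bar{\bz})$.
\end{assumption}

The statement of~\cite[Theorem~1]{zl} lists no such conditions, but its proof relies on their counterparts. It needs Assumption~\ref{a:sol} for the chain rule, for LaSalle's principle and for the bounds on its boundary integrals. It differentiates $\bp_i^*$, which is more than Assumption~\ref{a:cont} asks. It also invokes~\cite[Lemma~3]{zl}, which assumes $\operatorname{rank}\bH_i=2$ and treats $\bH_i^{-1}$ as bounded in time. For a continuous Hessian this gives rank two at the limit points, where
\[
\bG_i(\bp,\bar{\bz})=\bH_i(\bar{\bp},\bar{\bz})(\bp-\bar{\bp})+o(\|\bp-\bar{\bp}\|),
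\]
and Assumption~\ref{a:iso} follows. Remark~\ref{rem:rough} deals with discontinuous Hessians. Assumption~\ref{a:iso} also admits degenerate minima and costs with no Hessian. For instance, it holds whenever the limiting local costs are strictly convex.

\section{Main Result}\label{sec:main}
The proof follows one property, small motion over a late time window, from the partition to the target, and then deduces tracking from it.

\subsection{Slow Motion of Partition and Targets}

\begin{lemma}\label{lem:z}
Under Assumption~\ref{a:sol}, for every $s>0$,
\[
\lim_{t\to\infty}\int_{t-s}^{t}\|\dot{\bz}(\tau)\|\,d\tau=0 .
\]
\end{lemma}

\begin{proof}
Let
\[
V=\frac12\sum_{i=1}^N(m_i-m_{i+1})^2+\frac12\sum_{i=1}^N\|\br_i-\br_{i+1}\|^2 ,
\]
so that $dV=\sum_i(\Delta m_i\,dm_i+\Delta\br_i^T d\br_i)$. Since $m_i$ depends only on $\br_i$, $\varphi_i$ and $\varphi_{i+1}$, the brackets in \eqref{eq:phi} and \eqref{eq:r} are $\partial V/\partial\varphi_i$ and $\nabla_{\br_i}V$. With $\kappa=\max\{\kappa_\varphi,\kappa_r\}$, this gives
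\begin{equation}\label{eq:diss}
-\dot V=\frac{\|\dot{\bphi}\|^2}{\kappa_\varphi}+\frac{\|\dot{\br}\|^2}{\kappa_r}\ge\frac{\|\dot{\bz}\|^2}{\kappa}.
\end{equation}
Thus $V\ge0$ decreases to a limit, and by the Cauchy--Schwarz inequality
\[
\Big(\int_{t-s}^{t}\|\dot{\bz}\|\,d\tau\Big)^2\le s\kappa\,\big(V(t-s)-V(t)\big)\to0 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:p}
Under Assumptions~\ref{a:sol}--\ref{a:iso}, for every $s>0$ and $i\in\mathbb{I}_N$,
\[
\lim_{t\to\infty}\|\bp_i^*(t-s)-\bp_i^*(t)\|=0 .
\]
\end{lemma}

\begin{proof}
If $\bz_n\to\bz$, the indicator of $\Omega_i(\bz_n)$ converges to that of $\Omega_i(\bz)$ everywhere off the two pointers. Hence $\bG_i$ is jointly continuous, by dominated convergence.

Suppose that $\|\bp_i^*(t_n-s)-\bp_i^*(t_n)\|\ge\varepsilon>0$ for some $t_n\to\infty$. By boundedness, one may assume that $(\bp_i^*(t_n),\bz(t_n))\to(\bar{\bp},\bar{\bz})$. Fix $\delta\in(0,\varepsilon)$. The intermediate value theorem gives $\tau_n\in[t_n-s,t_n]$ with
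\[
\|\bp_i^*(\tau_n)-\bp_i^*(t_n)\|=\delta ,
\]
and Lemma~\ref{lem:z} gives $\bz(\tau_n)\to\bar{\bz}$. By \eqref{eq:stat}, any limit point of the bounded sequence $\bp_i^*(\tau_n)$ is a zero of $\bG_i(\cdot,\bar{\bz})$, and it lies at distance exactly $\delta$ from $\bar{\bp}$. Since $\delta$ can be arbitrarily small, this contradicts Assumption~\ref{a:iso}.
\end{proof}

\subsection{Convergence of Coverage Controller}

\begin{theorem}\label{thm}
Let Assumptions~\ref{a:sol}--\ref{a:iso} hold, and let the agents \eqref{eq:agent} use the input
\begin{equation}\label{eq:u}
\mathbf{u}_i=-\kappa_p(\bp_i-\bp_i^*),\qquad\kappa_p>0 .
\end{equation}
Then $\lim_{t\to\infty}\|\bp_i(t)-\bp_i^*(t)\|=0$ for every $i\in\mathbb{I}_N$ and every initial position.
\end{theorem}

\begin{proof}
Solving the linear equation for $\bp_i$ and subtracting $\bp_i^*(t)$ gives
\begin{align*}
\bp_i(t)-\bp_i^*(t)={}&e^{-\kappa_pt}\big(\bp_i(0)-\bp_i^*(t)\big)\\
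&+\int_0^t\kappa_pe^{-\kappa_ps}\big(\bp_i^*(t-s)-\bp_i^*(t)\big)\,ds .
\end{align*}
Since $\bp_i^*$ is bounded, the first term tends to zero and the integrand is dominated by a constant multiple of $e^{-\kappa_ps}$. By Lemma~\ref{lem:p}, the integrand tends to zero for each fixed $s$. The claim follows by dominated convergence.
\end{proof}

This finishes the proof of the tracking theorem. The rest of the paper concerns its scope and consequences.

\begin{remark}\label{rem:rough}
The hypotheses of~\cite{zl} may also be read as saying only that $\bp_i^*$ is differentiable and $\bH_i^{-1}$ is bounded along the trajectory, with no continuity of $\bH_i$ or $\nabla_{\bp}f$. Under Assumption~\ref{a:sol}, the conclusion holds in this reading too. Translating or turning a pointer by $h$ sweeps an area $O(|h|)$ of $\Omega$, so $\bG_i$ is Lipschitz in $\bz$ on bounded sets. By \eqref{eq:stat} at time $t+h$,
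\[
\|\bG_i(\bp_i^*(t+h),\bz(t))\|\le C\|\bz(t+h)-\bz(t)\| .
\]
Dividing by $|h|$ and letting $h\to0$ gives $\|\bH_i\dot{\bp}_i^*\|\le C\|\dot{\bz}\|$, hence $\|\dot{\bp}_i^*\|\le C'\|\dot{\bz}\|$. Lemma~\ref{lem:z} now yields the conclusion of Lemma~\ref{lem:p}, and the proof of Theorem~\ref{thm} applies unchanged.
\end{remark}

Theorem~\ref{thm} did not use workload balance or consensus. Both can be recovered from \eqref{eq:diss} when the pointers keep a positive length. The next proof combines the sign argument behind~\cite[Lemma~1]{zl} with the exponential estimate used in~\cite{zf} for a fixed reference point.

\begin{corollary}\label{cor:part}
Let Assumption~\ref{a:sol} hold, and suppose that for some $\eta>0$ the discs of radius $\eta$ about all $\br_i(t)$ lie in $\Omega$. Then $\bz(t)$ converges exponentially to a state $\bz^\infty$ with $m_i=m_j$ and $\br_i=\br_j$ for all $i,j\in\mathbb{I}_N$.
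\end{corollary}

\begin{proof}
Let $D$ be the diameter of $\Omega$. The areas swept by a pointer show that $-\partial m_i/\partial\varphi_i$ and $\partial m_{i-1}/\partial\varphi_i$ lie in $[\underline{\rho}\eta^2/2,\ \bar{\rho}D^2/2]$, and that $\|\nabla_{\br_i}m_i\|\le2\bar{\rho}D$. Hence \eqref{eq:phi} and \eqref{eq:r} read $\dot{\bz}=A(t)\by$, where $\by=(\Delta m_i,\Delta\br_i)_{i\in\mathbb{I}_N}$ and $A(t)$ belongs to the compact family of matrices given by these coefficient ranges.

The vector $\by$ lies in the subspace of all $(a_i,\mathbf{b}_i)_{i\in\mathbb{I}_N}$ with $\sum_ia_i=0$, and each matrix of the family is injective there. Indeed, for a vector in its kernel, \eqref{eq:phi} makes each $a_i$ a positive multiple of $a_{i-1}$. So all $a_i$ vanish, and then \eqref{eq:r} gives $\mathbf{b}_i=\mathbf{0}$. By compactness, $\|\dot{\bz}\|$ is bounded above and below by positive multiples of $\|\by\|$.

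Since $2V=\sum_i(m_i\Delta m_i+\br_i^T\Delta\br_i)$, the nonnegative quadratic forms $V$ and $\|\by\|^2$ in $(\mathbf{m},\br)$ have the same null space. Therefore $c_1V\le\|\dot{\bz}\|^2\le c_2V$ with $c_1,c_2>0$. By \eqref{eq:diss}, $V$ decays exponentially, and so does $\dot{\bz}$. Thus $\bz(t)$ converges exponentially to a state with $V=0$.
\end{proof}

\begin{corollary}
Under the hypotheses of Corollary~\ref{cor:part}, let $f(\bp,\bq)=\|\bp-\bq\|^2$ and let all workloads be positive at all times. Then the target is the centroid $\mathbf{c}_i=m_i^{-1}\int_{\Omega_i}\bq\,\rho(\bq)\,d\bq$, and the input \eqref{eq:u} gives $\bp_i(t)\to\mathbf{c}_i(\bz^\infty)$.
\end{corollary}

\begin{proof}
Here $\bG_i=2m_i(\bp-\mathbf{c}_i)$. At $\bz^\infty$ the sectors share their apex and cover $\Omega$, so their common workload is positive. Hence $\mathbf{c}_i(\bz(t))$ is continuous and converges to $\mathbf{c}_i(\bz^\infty)$, the only zero of $\bG_i(\cdot,\bz^\infty)$. Theorem~\ref{thm} applies.
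\end{proof}

\section{Analytical Examples}\label{sec:ex}
This section shows that neither Assumption~\ref{a:cont} nor Assumption~\ref{a:iso} can be deleted, even for smooth costs and for targets chosen as in~\cite{zl}. Take $\Omega=[-1,1]^2$, $\rho=1$, $N=4$, $\kappa_r=1/2$, and
\[
\varphi_i=\frac{(i-1)\pi}{2},\qquad \br_i=-a\,\mathbf{d}(\varphi_i),\qquad a=\frac{e^{-t}}{4}.
\]
Then $\Omega_1=[-a,1]\times[0,1]$ and $\Omega_i=R^{i-1}\Omega_1$, where $R$ is the counterclockwise quarter turn. Since $\Delta m_i=0$ and $\Delta\br_i=2\br_i$, this trajectory solves \eqref{eq:phi} and \eqref{eq:r}, and it satisfies Assumption~\ref{a:sol}.

\emph{A target that jumps.} For $\bp=(u,v)$, let $f=2+\cos4\pi u+\cos4\pi v$. Both $(\frac14,\frac14)$ and $(\frac34,\frac34)$ are nondegenerate global minimizers of $J_1$, at all times and in the limit. A target that switches between them at each integer time satisfies Assumption~\ref{a:iso}, but no continuous curve can track it.

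\emph{A Hessian that degenerates in the limit.} For $0<a<1$ put
\begin{align*}
\mathbf{g}(a)&=(\tfrac12,\tfrac12)^T+\tfrac14\,\mathbf{d}(\ln a),\\
F(\bp,a)&=e^{-1/(a(1-a))}\,\|\bp-\mathbf{g}(a)\|^2,
\end{align*}
and put $F=0$ for all other $a$. The function $F$ is smooth, because the derivatives of $\mathbf{g}$ grow only polynomially in $1/a$. Let $\psi$ be a smooth function of integral one supported in $(0,1)$, and for $\bq=(x,y)$ set $f_0(\bp,\bq)=(\partial_aF)(\bp,-x)\,\psi(y)$. The integral of $f_0$ is $F(\bp,a)$ over $\Omega_1$, it is $F(\bp,1)-F(\bp,0)=0$ over $\Omega_2$, and $f_0$ vanishes on $\Omega_3$ and $\Omega_4$. The cost
\[
f(\bp,\bq)=\sum_{j=0}^{3}f_0(R^{-j}\bp,R^{-j}\bq)
\]
therefore gives $J_i=F(R^{1-i}\bp,a)$. Adding a constant makes $f$ positive on $\Omega\times\Omega$ without moving the targets.

At every time, $J_i$ has the single stationary point $\bp_i^*=R^{i-1}\mathbf{g}(a)\in\Omega_i$, and its Hessian is positive definite. This target is smooth in $t$ and runs around a circle of radius $1/4$ at unit angular speed. Solving \eqref{eq:agent} with \eqref{eq:u} gives
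\[
\lim_{t\to\infty}\|\bp_i(t)-\bp_i^*(t)\|=\frac{1}{4\sqrt{1+\kappa_p^2}}>0 .
\]
Thus the rank condition of~\cite{zl} does not suffice if it is imposed only at finite times.

\section{Conclusion}\label{sec:con}
The tracking theorem of Zhai and Li was derived from an energy identity, the intermediate value theorem and dominated convergence. It holds along every global partition trajectory with bounded reference points, for continuous targets whose limit points are isolated stationary points. Consensus of the partition and differentiability of the targets play no role. As in the original analysis, global existence and boundedness of the partition trajectory are assumed and not proved.

\end{document}
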